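# Nearly Tight Size Bounds for Formulations of Minimum Connectivity Interdiction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum connectivity interdiction problem asks for at most $k$ nodes of an undirected graph whose removal leaves the fewest connected pairs. Pavlikov (2018) showed that the linear relaxation of its exponentially large path formulation is reproduced by $O(nm)$ constraints. This paper proves that, in the worst case, this size is optimal up to a factor $n^{o(1)}$ at every edge density. For every $\varepsilon>0$, all large $n$ and all $n\le m\le n^2/2$, there is a graph with at most $n$ nodes and $m$ edges on which any linear system that reproduces the relaxed objective at every fractional deletion vector has at least $n^{1-\varepsilon}m$ inequalities. Arbitrary auxiliary variables are allowed. For a second graph and a budget of order $m/n$, the same bound holds for every valid formulation with pair variables that attains at least the path bound under all $0/1$ weightings of the pairs. In particular, dense graphs can require $n^{3-o(1)}$ inequalities, while $O(n^3/\log n)$ always suffice.

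**Keywords:** network interdiction, critical nodes, extended formulations, nonnegative rank

## 1. Introduction

This paper determines how far the size of strong formulations of the critical nodes detection problem can be reduced. Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and $m$ edges, and let $k$ be a deletion budget. The variable $x_i$ indicates that node $i$ is deleted, and $u_{ij}=u_{ji}$ indicates that nodes $i$ and $j$ remain connected. Write $x(P)$ for the sum of $x$ over the nodes of a path $P$, including its ends. The path formulation (Di Summa et al., 2012) has the linear relaxation

$$\min\ \sum_{i<j}u_{ij} \tag{1.1}$$

subject to

$$u_{ij}\ge 1-x(P),\qquad i<j,\ \ P\text{ a path from } i \text{ to } j, \tag{1.2}$$

$$u\ge0,\qquad x\in X_k=\Big\{x\in[0,1]^V \ \Big|\ \sum_i x_i\le k\Big\}. \tag{1.3}$$

For a fixed $x$, the least feasible $u$ and the corresponding objective value are

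$$u^x_{ij}=\max\Big(0,\ 1-\min_P x(P)\Big),\qquad f(x)=\sum_{i<j}u^x_{ij}. \tag{1.4}$$

If $x$ is binary, then $u^x$ is the true connectivity vector of the remaining graph.

Pavlikov (2018) proved that a formulation with $O(nm)$ constraints has the same relaxation, and filtered out some of these constraints as redundant. His experiments show the filtering losing its effect as the density grows. It is natural to ask whether another construction, possibly with different variables, could save a polynomial factor on all graphs of some density.

We show that it cannot, in two senses made precise in Section 2. For every $\varepsilon>0$, all large $n$ and all $n\le m\le n^2/2$, there are graphs with at most $n$ nodes and $m$ edges that require $n^{1-\varepsilon}m$ inequalities

- in any linear system that reproduces the function $f$ on $X_k$, for any $k\ge1$ (Proposition 3.1);
- in any valid formulation with pair variables that attains at least the path bound for every $0/1$ weighting of the pairs, for $k=\lceil m/(5n)\rceil+2$ (Proposition 4.1).

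The first statement concerns the ordinary unweighted objective, and the second also covers formulations stronger than (1.1) – (1.3). Both are worst-case statements about a whole function or a family of objectives. No lower bound is possible for matching a single optimal value, since one inequality does that.

Section 2 reviews earlier work and gives the definitions. Section 3 derives the first result from a bound on the nonnegative rank of one matrix, and shows that a logarithmic saving is possible. Section 4 treats weighted connectivity. Section 5 proves the matrix bound, and Section 6 concludes.

## 2. Known Formulations and Lower Bounds

Arulselvan et al. (2009) used $O(n^3)$ triangular constraints, which Dinh and Thai (2011) reduced to $O(nm)$ by considering neighbors only. Veremyev et al. (2014) aggregated such constraints into $O(n^2)$ inequalities, at the price of a weaker relaxation. The formulation **P2** of Pavlikov (2018) is a reduced version of the system

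$$u_{jj}=1-x_j,\qquad u_{ij}=u_{ji}\ge0,\qquad u_{ij}\ge u_{lj}-x_i\quad (il\in E,\ j\in V). \tag{2.1}$$

For $x\in X_k$, the vector $u^x$ satisfies (2.1). Adding the constraints along a path shows that every solution has $u\ge u^x$. Hence (2.1) and the path formulation agree at every $x$.

In this paper, a *formulation* is a polyhedron $Q$ given by linear equations and inequalities with real coefficients. Its *size* is the number of inequalities. It may depend on $G$ and $k$ in any way and may have any number of auxiliary variables.

**Definition 2.1.** A formulation whose variables include $x$ and $\tau$ is *equivalent to the path relaxation* if its projection onto $x$ is $X_k$ and, for every $x\in X_k$, the least feasible value of $\tau$ is $f(x)$.

**Definition 2.2.** For $w\ge0$, let $\mathrm{LP}(w)$ be the minimum of $w\cdot u=\sum_{i<j}w_{ij}u_{ij}$ subject to (1.2) – (1.3). A formulation $Q$ whose variables include $u$ is *at least as strong as the path relaxation* if

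1. the projection of $Q$ onto $u$ contains $u^x$ for every binary $x\in X_k$, and
2. $w\cdot u\ge \mathrm{LP}(w)$ on $Q$ for every $0/1$ vector $w$.

System (2.1), with $x\in X_k$ and $\tau=\sum_{i<j}u_{ij}$, satisfies both definitions and has size $O(nm)$.

We know of no earlier lower bound for these formulations beyond those given by dimension. The closest work concerns two other polyhedra. For a fixed $j$, the constraints in (2.1) resemble the edge constraints of a bipartite stable set polytope, for which Aprile et al. (2017) proved a worst-case lower bound $\Omega(n\log n)$ and an upper bound $O(n^2/\log n)$. Pelleriti and Pokutta (2026) obtained superquadratic lower bounds for the spanning tree polytope, whose standard formulations also have size $O(nm)$.

Let $\operatorname{rank}_+M$ be the least number of nonnegative rank-one matrices with sum $M$. We use the following consequence of Farkas' lemma.

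**Lemma 2.3** (Yannakakis, 1991). *Let $Q$ have size $r$. If the affine functions $\Lambda_e$ are nonnegative on $Q$ and the points $q_z$ belong to $Q$, then the matrix $(\Lambda_e(q_z))$ has nonnegative rank at most $r+1$.*

Our analysis follows the general scheme of approximating nonnegative factors by functions of few coordinates (Lee et al., 2015; Chan et al., 2016; Göös et al., 2016; Kothari et al., 2017). It ends with a weighted sum of matrix entries, as in the hyperplane separation method (Rothvoß, 2017). Here the loss must be $n^{o(1)}$, and a row must be determined by only three nodes. We therefore prove a version of the scheme suited to these requirements.

## 3. Lower Bound for Equivalent Formulations

**Proposition 3.1.** *For every $\varepsilon\in(0,1)$, all sufficiently large $n$ and all $n\le m\le n^2/2$, there is a connected bipartite graph with at most $n$ nodes, at most $m$ edges and minimum degree at least two, with the following property. For every $k\ge1$, any formulation equivalent to the path relaxation has size at least $n^{1-\varepsilon}m$.*

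The proof uses the following matrix. Fix integers $N$ and $K$, and a family $\mathcal A$ of subsets of $[N]=\{1,\dots,N\}$ in which any two members intersect. Elements of $[N]$ are called *positions*. A *label* is a map $a:[N]\times[K]\to[K]$. Two labels are *compatible* if they differ at every argument.

A *column* is a sequence $z=(z_p)_{p\in[N]}$ with $z_p=(\alpha_p,\beta_p)\in[K]^2$. Define

$$a[z]=\{p\mid a(p,\alpha_p)=\beta_p\},\qquad \chi_z(a)=\begin{cases}1,&\text{if } a[z]\text{ contains a member of }\mathcal A,\\0,&\text{otherwise.}\end{cases}$$

If $a$ and $b$ are compatible, then $a[z]$ and $b[z]$ are disjoint, so $\chi_z(a)+\chi_z(b)\le1$.

Let $V_1,V_2,V_3$ be disjoint sets of labeled nodes. We use the same symbol for a node and its label. A *row* is a pairwise compatible triple $e=(a,b,c)\in V_1\times V_2\times V_3$. Put

$$M(e,z)=1-\chi_z(a)-\chi_z(b)-\chi_z(c)\in\{0,1\}. \tag{3.1}$$

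**Proposition 3.2.** *For every $\varepsilon\in(0,1)$ there are $N$ and $\mathcal A$ such that, for all sufficiently large $n$, some $K$ with $NK^2\le n^\varepsilon$ has the following property. For all $1\le n_1,n_2,n_3\le n$, sets $V_t$ of sizes $n_t$ can be labeled so that*

$$\operatorname{rank}_+M\ge n^{-\varepsilon}n_1n_2n_3 .$$

Proposition 3.2 is proved in Section 5.

**Proof of Proposition 3.1.** Apply Proposition 3.2 with $\varepsilon/4$ and

$$n_1=n_3=\lfloor n/(20NK)\rfloor,\qquad n_2=\lceil m/(5n)\rceil .$$

Call the nodes of $V_1\cup V_3$ *terminals*. The graph also has a hub $o$ and three kinds of *connectors*, all adjacent to $o$:

- each node of $V_2$, joined to the terminals compatible with it;
- a node $a'$ for each terminal $a$, joined to $a$;
- a *coordinate node* $(p,\alpha,\beta)\in[N]\times[K]^2$, joined to the terminals $a$ with $a(p,\alpha)=\beta$.

Discard the connectors that are adjacent only to $o$. The graph is connected and bipartite, and it has no leaves. For large $n$, it has at most $4n_1+n_2+NK^2+1\le n/2$ nodes. The number of edges is at most

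$$n/2+2n_1(1+NK+n_2)\le 0.8n+m/50\le m .$$

For each column $z$, assign the following lengths to the nodes.

| Node | terminal or hub | $a'$ | coordinate node | $b\in V_2$ |
|---|---|---|---|---|
| Length | $0$ | $2+\chi_z(a)$ | $3$ | $5-\chi_z(b)$ |

Let $x^z$ be the vector of lengths divided by $5n$. Its entries sum to at most $1$, so $x^z\in X_k$. Note that $a'$ has the least length among the neighbors of a terminal $a$.

We claim that every pair $i,j$ has a path $P_{ij}$ that is shortest for all $z$ simultaneously. There are four cases.

1. For adjacent nodes take the edge, and for two connectors take the path through $o$. The interior has length zero.

2. For a terminal $a$ and a nonadjacent nonterminal $j$, take $a,a',o,j$, omitting $j$ if $j=o$. Every competing path has a neighbor of $a$ in its interior, so it is not shorter.

3. Two incompatible terminals have a common coordinate node, and we take the path through it. Its interior has length $3$. The interior of any path between them is a coordinate node, or is a node of $V_2$, or contains two connectors. In each case its length is at least $3$.

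4. For two compatible terminals $a,c$, take $a,a',o,c',c$, of length $4+\chi_z(a)+\chi_z(c)$. A path with several interior nodes contains distinct neighbors of $a$ and of $c$, so it is not shorter. A path with one interior node passes through some $b\in V_2$. Then $a,b,c$ are pairwise compatible, and $5-\chi_z(b)\ge4+\chi_z(a)+\chi_z(c)$.

Consequently, $f(x^z)=\sum_{i<j}(1-x^z(P_{ij}))$.

For a row $e=(a,b,c)$, let $(P^e_{ij})$ be the same system of paths with $P_{ac}$ replaced by $a,b,c$. The function

$$\Lambda_e=\tau-\sum_{i<j}\big(1-x(P^e_{ij})\big)$$

is nonnegative on any equivalent formulation, because $\tau\ge f(x)$ there. The formulation contains a point with $(x,\tau)=(x^z,f(x^z))$, and at that point

$$\Lambda_e=\frac{(5-\chi_z(b))-(4+\chi_z(a)+\chi_z(c))}{5n}=\frac{M(e,z)}{5n}.$$

By Lemma 2.3, the size $r$ satisfies

$$r+1\ge n^{-\varepsilon/4}n_1^2n_2\ge n^{1-3\varepsilon/4}m/8000 .$$

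This implies $r\ge n^{1-\varepsilon}m$ for large $n$. ∎

For dense graphs, the factor $n^\varepsilon$ cannot be replaced by a constant. This follows from the biclique argument that Fiorini et al. (2013) used for edge polytopes.

**Proposition 3.3.** *Every graph has a formulation of size $O(n^3/\log n)$ that satisfies Definitions 2.1 and 2.2.*

**Proof.** The edges of any $n$-node graph can be covered by complete bipartite subgraphs whose orders sum to $O(n^2/\log n)$ (Tuza, 1984). For each $j$, each such subgraph, and each ordering $(U,U')$ of its sides, introduce a variable $y$ with

$$y\ge u_{lj}\quad(l\in U),\qquad u_{ij}\ge y-x_i\quad(i\in U').$$

Eliminating these variables gives exactly the last group of constraints in (2.1). ∎

## 4. Weighted Connectivity Measures

The preceding proof uses fractional points, which a stronger formulation may cut off. When the pairs carry weights, integer points suffice.

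**Proposition 4.1.** *For every $\varepsilon\in(0,1)$, all sufficiently large $n$ and all $n\le m\le n^2/2$, there is a connected graph with at most $n$ nodes and at most $m$ edges, with the following property. For $k=\lceil m/(5n)\rceil+2$, any formulation at least as strong as the path relaxation has size at least $n^{1-\varepsilon}m$.*

**Proof.** Apply Proposition 3.2 with $\varepsilon/2$, $n_1=n_3=\lfloor n/10\rfloor$ and $n_2=\lceil m/(5n)\rceil$. The *core* consists of $V_1\cup V_2\cup V_3$, a hub, and $n_2+1$ dummy nodes. Let $n_0=2n_1+2n_2+2$ be its size.

Join each node of $V_2$ to the compatible nodes of $V_1\cup V_3$, and join the hub to all other core nodes. Attach a leaf $i'$ to every core node $i$. For large $n$, the graph has $2n_0\le n$ nodes and at most $2n_1n_2+2n_0\le m$ edges.

For a row $e=(a,b,c)$, give weight one to the pair $\{a,c\}$ and to the pairs $\{i,i'\}$ with $i\notin\{a,b,c\}$. Give weight zero to all other pairs, and call this vector $w^e$. The selected $n_0-2$ pairs are joined by node-disjoint paths, so $\mathrm{LP}(w^e)\ge n_0-2-k$. Hence

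$$\Lambda_e=w^e\cdot u-(n_0-2-k)$$

is nonnegative on the formulation. Let $r$ denote the size of the formulation.

Any $D\subseteq V_1\cup V_2\cup V_3$ with $|D|\le n_2+1$ can be completed, by the hub and some dummy nodes, to a deletion set of exactly $k$ core nodes. If $x$ is the indicator vector of this set, then at $u=u^x$ we have

$$\Lambda_e=u^x_{ac}+x_a+x_b+x_c-1. \tag{4.1}$$

We use two kinds of sets $D$.

1. Let $\Pi$ be the set of pairs $(a,c)$ that occur in a row. Choose one row for each pair, and use the sets $D=\{a,c\}$ with $(a,c)\in\Pi$. No node of $V_2$ is deleted. Thus (4.1) equals $1$ if both ends of the row are deleted, and $0$ otherwise. This gives an identity matrix, so $r+1\ge|\Pi|$.

2. For a column $z$, use $D=\{b\in V_2\mid\chi_z(b)=0\}$. Then $\Lambda_e=u^x_{ac}-\chi_z(b)$, and therefore
$$M(e,z)=\Lambda_e+\big(1-\chi_z(a)-\chi_z(c)-u^x_{ac}\big).$$
If $\chi_z(a)=1$, then all core neighbors of $a$ are deleted, so $u^x_{ac}=0$. The same holds for $c$, and $\chi_z(a)+\chi_z(c)\le1$. The second summand is thus a nonnegative matrix with at most $|\Pi|$ distinct rows.

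It follows that $\operatorname{rank}_+M\le r+1+|\Pi|\le2(r+1)$. Since $n_1^2n_2\ge nm/605$ for large $n$, the claim follows. ∎

The proof never deletes a leaf, so it also applies when leaves are fixed to zero as in **P2**. It uses only the path constraints with at most two edges. It therefore applies unchanged to the distance-based problem (Salemi and Buchanan, 2022) with any hop limit of at least two.

## 5. Proof of the Matrix Bound

The proof has two parts. Sections 5.1 and 5.2 construct $\mathcal A$ and show that the function underlying (3.1) is not a nonnegative combination of certain simple terms. Sections 5.3 and 5.4 show that, for random labels, a rank-one factor behaves like such a combination except on few rows and few columns.

### 5.1. The intersecting family

Fix a positive integer $\lambda$. For every integer $j$, there is a finite tournament in which any set of at most $j$ vertices is beaten by a single vertex outside it (Erdős, 1963). Take such a tournament for $j=3\lambda+1$. Let $g$ be its order, and call its vertices *gates*.

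For an integer $v$, define

$$L=3gv^2,\quad W=gL,\quad J=3L,\quad T=\lambda J,\quad d=18432\,\lambda g,\quad \ell=512\,dv,$$

$$c_1=(W+1)^d\,2^{dv},\qquad c_2=W^d(3/16)^{dv}.$$

Since $c_1^2c_2\le(W+1)^{3d}(3/4)^{dv}$, we can fix $v\ge512$ so large that

$$3\ell\le L,\qquad 3c_1^2c_2<1. \tag{5.1}$$

Each gate consists of $L$ *blocks*, so there are $W$ blocks in total. Each block consists of three *strips*, numbered $1,2,3$. Each strip consists of $v$ *cells*, and each cell of $v$ positions. Together these positions form $[N]$.

A member of $\mathcal A$ of type $\Gamma$, where $\Gamma$ is a gate, is any union of

- one position from every block of $\Gamma$,
- one whole block of $\Gamma$, and one whole block of every gate that beats $\Gamma$.

Combining whole blocks with transversals is a classical way to build intersecting families (Erdős and Lovász, 1975). The tournament is used for the last assertion below.

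**Lemma 5.1.** *Any two members of $\mathcal A$ intersect, and each has at most $2L$ positions. Every set of at most $(3\lambda+1)L$ positions that contains no block is disjoint from some member.*

**Proof.** Consider members of types $\Gamma$ and $\Gamma'$, where $\Gamma'$ equals or beats $\Gamma$. The first contains a block of $\Gamma'$, and the second meets that block. The size of a member is at most $L+3gv^2=2L$.

Let $Z$ be a set as in the statement. Call a gate *covered* if $Z$ meets all its blocks. At most $3\lambda+1$ gates are covered, so some uncovered gate $\Gamma$ beats all of them. Then $\Gamma$ and every gate that beats it have a block disjoint from $Z$. Every block of $\Gamma$ also has a position outside $Z$. These choices give a member of type $\Gamma$ disjoint from $Z$. ∎

### 5.2. A separating functional

For $t\in\{1,2,3\}$, let $\mathcal Y_t$ be the family of sets of at most $\ell$ positions, all lying in strips numbered $t$. A *$t$-conjunction* is a function

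$$h(y)=\mathbf 1[\,O\subseteq y,\ Z\cap y=\emptyset\,],$$

where $O\cap Z=\emptyset$, $|Z|\le T$, and $Z$ contains a strip numbered $t$.

**Lemma 5.2.** *There is a linear functional $\nu_t$ on real functions on $\mathcal Y_t$ such that*

- *(a) $\nu_t(1)=1$;*
- *(b) $|\nu_t(H)|\le c_1\max|H|$ for every $H$;*
- *(c) $|\nu_t(H)|\le c_2$ whenever $H$ is a nonnegative combination of $t$-conjunctions and $H\le1$ on $\mathcal Y_t$.*

**Proof.** Let $\mathcal S$ be a set of at most $d$ strips numbered $t$. Form $Y$ by choosing one position uniformly and independently from each cell of these strips. Define

$$\Delta_{\mathcal S}(H)=\mathbb E_Y\sum_{y\subseteq Y}(-1)^{|y|}H(y),\qquad \nu_t=\sum_{|\mathcal S|\le d}(-1)^{|\mathcal S|}\Delta_{\mathcal S}.$$

We have $\Delta_\emptyset(1)=1$, and $\Delta_{\mathcal S}(1)=0$ for nonempty $\mathcal S$. This proves (a). Counting the summands proves (b).

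Let $h$ be a $t$-conjunction, and let $B\subseteq Z$ be a strip numbered $t$. For $B\notin\mathcal S$ and $|\mathcal S|<d$, we have $\Delta_{\mathcal S\cup\{B\}}(h)=\Delta_{\mathcal S}(h)$. These pairs of summands cancel, so

$$|\nu_t(h)|\le\sum_{|\mathcal S|=d}|\Delta_{\mathcal S}(h)|. \tag{5.2}$$

Fix $\mathcal S$ with $|\mathcal S|=d$. Define a random set $y_{\mathcal S}\in\mathcal Y_t$ independently in each of the $dv$ cells of $\mathcal S$: choose a size uniformly from $\{0,1,512\}$, and then a uniform subset of the cell of that size. We claim that

$$|\Delta_{\mathcal S}(h)|\le(3/16)^{dv}\,\mathbb E\,h(y_{\mathcal S}). \tag{5.3}$$

The left side is zero if $O$ has a position outside these cells, or two positions in one cell. Otherwise, write

$$|\Delta_{\mathcal S}(h)|=\prod_C\delta_C,\qquad \mathbb E\,h(y_{\mathcal S})=\prod_C\pi_C,$$

with one factor for each cell $C$. Call $C$ *crowded* if $|Z\cap C|>v/1024$.

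- If $O\cap C=\emptyset$, then $\delta_C=|Z\cap C|/v$ and $\pi_C\ge1/3$.
- If $|O\cap C|=1$, then $\delta_C=1/v$ and $\pi_C\ge1/(3v)$. If in addition $C$ is not crowded, subsets of size $512$ give
$$\pi_C\ge\frac13\cdot\frac{512}{v}\Big(1-\frac{511\,|Z\cap C|}{v-1}\Big)\ge\frac{512}{6v}.$$

Thus $\delta_C\le3\pi_C$ for every cell, and $\delta_C\le(6/512)\pi_C$ for a cell that is not crowded. At most $1024\,T/v=dv/2$ cells are crowded. Since $(3\cdot6/512)^{1/2}=3/16$, inequality (5.3) follows.

Finally, sum (5.2) and (5.3) with the nonnegative coefficients of $H$. Since $\mathbb E\,H(y_{\mathcal S})\le1$ and there are at most $W^d$ sets $\mathcal S$, we obtain (c). ∎

A *pattern* is a vector $\omega\in\{0,1,2,3\}^N$. We identify it with the triple of disjoint sets on which it equals $1$, $2$ and $3$. Let $|\omega|$ be its number of nonzero entries, and let $\Omega=\{\omega\mid|\omega|\le J\}$. Put $\mu(\omega)=0$ if one of the three sets contains a member of $\mathcal A$, and $\mu(\omega)=1$ otherwise.

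A *term* is specified by a set $I\subseteq[N]$ with $|I|\le T$, a vector $\sigma\in\{0,1,2,3\}^I$, and a nonempty set $P\subseteq\{1,2,3\}$. It is the function

$$h(\omega)=\mathbf 1\big[\,\omega|_I=\sigma,\ \text{ and }\ \omega_p\in P\cup\{0\}\text{ for all }p\notin I\,\big].$$

**Lemma 5.3.** *There is a function $\varphi:\Omega\to\mathbb R$ such that $\sum_\Omega\varphi\mu>0$, and $\sum_\Omega\varphi h<0$ for every term $h$ that is not identically zero on $\Omega$.*

**Proof.** It suffices to show that $\mu$ is not a nonnegative combination of terms on $\Omega$. Farkas' lemma then gives $\varphi$ with $\sum\varphi\mu>0$ and all $\sum\varphi h\le0$. Subtracting a small positive constant from $\varphi$ makes the latter inequalities strict.

Suppose that $\mu=H_1+H_2+H_3$ on $\Omega$, where $H_t$ is a positive combination of terms with $t\in P$. The product $\mathcal Y_1\times\mathcal Y_2\times\mathcal Y_3$ lies in $\Omega$. On this product $\mu=1$, because every member of $\mathcal A$ contains a whole block.

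Fix $y_2\in\mathcal Y_2$ and $y_3\in\mathcal Y_3$. Consider a term $h$ of $H_1$ with $h(y_1,y_2,y_3)=1$ for some $y_1\in\mathcal Y_1$. Put $O=\sigma^{-1}(1)$ and $Z=I\setminus O$. Since $1\in P$, every $y$ disjoint from $y_2\cup y_3$ satisfies

$$h(y,y_2,y_3)=\mathbf 1[\,O\subseteq y,\ Z\cap y=\emptyset\,].$$

We show that $Z$ contains a strip numbered $1$. If it does not, then $Z\cup y_2\cup y_3$ contains no block, and it has at most $T+2\ell\le(3\lambda+1)L$ positions. By Lemma 5.1, it is disjoint from some $A\in\mathcal A$. The pattern $(y_1\cup A,y_2,y_3)$ has at most $3\ell+2L\le J$ nonzero entries. At this pattern $h=1$ and $\mu=0$, a contradiction.

Hence, on $\mathcal Y_1$, the function $H_1(\cdot,y_2,y_3)$ is a nonnegative combination of $1$-conjunctions, and it is at most $1$. Applying Lemma 5.2(c) to $\nu_1$, and then (b) to $\nu_2$ and $\nu_3$, gives

$$|(\nu_1\otimes\nu_2\otimes\nu_3)(H_1)|\le c_1^2c_2 .$$

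The same bound holds for $H_2$ and $H_3$. However, $(\nu_1\otimes\nu_2\otimes\nu_3)(\mu)=1$ by (a). This contradicts (5.1). ∎

### 5.3. Random labels

From now on, $K$ is sufficiently large, and all implicit constants depend only on $\lambda$. Assume that

$$n_1n_2n_3\le K^{T/8-J-1}. \tag{5.4}$$

Columns $z$ are drawn uniformly at random. Let $\mathcal E$ be the set of rows.

A *probe* is a pair $(S,\pi)$, where $S\subseteq[N]$, $1\le|S|\le J+1$, and $\pi:S\to\{1,2,3\}$. For a triple $e=(e_1,e_2,e_3)$, define

$$\psi_{S,\pi}(e,z)=\prod_{p\in S}\Big(K\cdot\mathbf 1\big[p\in e_{\pi(p)}[z]\big]-1\Big).$$

This depends on $z$ only through $z_S$. Put $\eta=K^{-3J-4}$. A probability distribution on $\mathcal E$ is *$P$-spread* if each node of $\bigcup_{t\in P}V_t$ occurs with probability at most $\eta$.

**Lemma 5.4.** *The nodes can be labeled so that $|\mathcal E|$ is at least a positive constant times $n_1n_2n_3$, and the following holds. For every nonempty $P\subseteq\{1,2,3\}$, every $P$-spread distribution $\rho$ and every probe with $\pi(S)\subseteq P$,*

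$$\Pr_z\Big[\,\big|\mathbb E_{e\sim\rho}\,\psi_{S,\pi}(e,z)\big|>K^{-1/8}\Big]\le2K^{-|S|/8}. \tag{5.5}$$

**Proof.** Choose all labels uniformly and independently. A triple is a row with probability $((1-1/K)(1-2/K))^{NK}$, which tends to $\exp(-3N)$. The assertion about $|\mathcal E|$ therefore holds with probability bounded away from zero. We show that (5.5) holds with probability tending to one.

Fix a probe with $|S|=s$, a triple $e$, and a function $\gamma:([K]^2)^S\to\{-1,1\}$. Consider

$$\Sigma=\sum_{z_S}\gamma(z_S)\prod_{p\in S}\Big(\mathbf 1[e_{\pi(p)}(p,\alpha_p)=\beta_p]-\frac1K\Big).$$

Let $\|\cdot\|$ denote the $L_{2T}$ norm with respect to the random labels. We prove by induction on $s$ that

$$\|\Sigma\|\le(4T\sqrt K)^s. \tag{5.6}$$

The case $s=0$ is trivial. Otherwise, single out $p\in S$ and put $a=e_{\pi(p)}$. Then $\Sigma=\sum_{\alpha\in[K]}\xi_\alpha$, where

$$\xi_\alpha=\Sigma_{\alpha,a(p,\alpha)}-\frac1K\sum_{\beta}\Sigma_{\alpha,\beta},$$

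and each $\Sigma_{\alpha,\beta}$ is a sum of the same form over $S\setminus\{p\}$. These sums are independent of $a(p,\cdot)$, so $\|\xi_\alpha\|\le2(4T\sqrt K)^{s-1}$. Conditionally on these sums, the $\xi_\alpha$ are independent and have mean zero.

In the expansion of $\mathbb E\,\Sigma^{2T}$, a product vanishes if some index $\alpha$ occurs exactly once. At most $K^T(2T)^{2T}$ products remain. By Hölder's inequality, $\|\Sigma\|\le2T\sqrt K\max_\alpha\|\xi_\alpha\|$, which proves (5.6).

We have $\mathbb E_z[\gamma\,\psi_{S,\pi}(e,z)]=K^{-s}\Sigma$, and this quantity depends only on the tuple $(e_t)_{t\in\pi(S)}$. Call the tuple *exceptional* if the quantity exceeds $K^{-s/4}$. By (5.6) and Markov's inequality, for $K\ge(4T)^8$ a tuple is exceptional with probability at most $K^{-T/4}$.

Put $B=K^{2J+2}$. Node-disjoint tuples have independent labels. Hence, by (5.4), the probability that $B$ pairwise node-disjoint tuples exist that are all exceptional is at most

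$$(n_1n_2n_3K^{-T/4})^B\le K^{-B}.$$

There are at most $4^N$ probes and at most $2^B$ functions $\gamma$ for each. With probability tending to one, no probe and no $\gamma$ therefore admit $B$ disjoint exceptional tuples. Taking a maximal disjoint collection, we obtain for each probe and each $\gamma$ a set of at most $3B$ nodes of $\bigcup_{t\in\pi(S)}V_t$ that meets all exceptional tuples.

Fix such labels. Given a $P$-spread $\rho$, let $\gamma(z_S)$ be the sign of $\mathbb E_\rho\psi_{S,\pi}$, with the value $1$ at zero. The rows with an exceptional tuple have probability at most $3B\eta$, and $\mathbb E_z|\psi_{S,\pi}(e,z)|\le2^s$ for every $e$. Consequently,

$$\mathbb E_z\big|\mathbb E_\rho\psi_{S,\pi}\big|=\mathbb E_\rho\mathbb E_z[\gamma\,\psi_{S,\pi}]\le K^{-s/4}+3B\eta\,2^s\le2K^{-s/4}.$$

Markov's inequality gives (5.5). ∎

### 5.4. Nonnegative factorizations

Fix labels as in Lemma 5.4. A row $e$ and a column $z$ determine the pattern $\omega(e,z)=(e_1[z],e_2[z],e_3[z])$, and $M(e,z)=\mu(\omega(e,z))$. For every row,

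$$\Pr_z[\omega(e,z)=\omega]=q(\omega):=K^{-|\omega|}(1-3/K)^{N-|\omega|}.$$

With $\varphi$ from Lemma 5.3, put $\Phi(e,z)=\varphi(\omega)/q(\omega)$ if $\omega=\omega(e,z)\in\Omega$, and $\Phi(e,z)=0$ otherwise. Then, for every row,

$$|\Phi(e,z)|=O(K^J),\qquad \mathbb E_z|\Phi(e,z)|=O(1),\qquad \mathbb E_z[\Phi(e,z)M(e,z)]=c_0, \tag{5.7}$$

where $c_0=\sum_\Omega\varphi\mu>0$.

**Lemma 5.5.** *Let $P\subseteq\{1,2,3\}$ be nonempty, and let $\mathcal G$ be a set of rows that all have the same node in $V_t$ for each $t\notin P$. Give these rows nonnegative weights $\rho(e)$. Suppose that, for each node of $\bigcup_{t\in P}V_t$, the rows of $\mathcal G$ containing it have total weight at most $\theta$, where $\theta>0$. Then, for all but an $O(K^{-T/8})$ fraction of the columns,*

$$\sum_{e\in\mathcal G}\rho(e)\Phi(e,z)\le O(K^J\theta/\eta).$$

**Proof.** For $I\subseteq[N]$, partition $\mathcal G$ into classes according to the value $\sigma$ of $\omega(e,z)|_I$. The partition depends only on $z_I$. Call a class *large* if its weight is at least $\theta/\eta$. The normalized weights $\rho_\sigma$ of a large class form a $P$-spread distribution.

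Call a set $S\subseteq[N]\setminus I$ with $1\le|S|\le J+1$ *biased after $I$* if

$$|\mathbb E_{\rho_\sigma}\psi_{S,\pi}|>K^{-1/8}$$

for some large class and some $\pi:S\to P$. This event depends only on $z_{I\cup S}$. By (5.5), its probability conditional on $z_I$ is at most $2\cdot4^NK^{-|S|/8}$.

Start with $I=\emptyset$, and add a biased set to $I$ for as long as one exists. If $|I|$ ever exceeds $T$, there is a sequence of disjoint sets of total size greater than $T$, each biased after the union of its predecessors. A fixed sequence has this property with probability $O(K^{-T/8})$, and the number of sequences is $O(1)$. Discard these columns. For every other column, we obtain a set $I$ with $|I|\le T$ after which no set is biased.

Consider a large class for this $I$, with restriction $\sigma$. Let $S\subseteq[N]\setminus I$ have at most $J+1$ elements, and let $\pi:S\to P$. Expanding the product, with $\psi_\emptyset=1$, gives

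$$K^{|S|}\Pr_{e\sim\rho_\sigma}\big[\omega(e,z)|_S=\pi\big]=\sum_{S'\subseteq S}\mathbb E_{\rho_\sigma}\psi_{S',\pi|_{S'}}=1+O(K^{-1/8}). \tag{5.8}$$

In particular, each position outside $I$ takes a value in $P$ with positive probability. It cannot take a value $t\notin P$, since it would then take that value in all rows of $\mathcal G$. Thus all patterns in the class satisfy the term $h$ specified by $(I,\sigma,P)$.

Now let $\omega\in\Omega$ satisfy $h(\omega)=1$, and let $S$ be its support outside $I$. Apply (5.8) to $S$ and to its extensions by one position. The probability of agreeing with $\omega$ on $S$ and having a further nonzero entry outside $I$ is $O(K^{-|S|-1})$. Hence

$$\Pr_{e\sim\rho_\sigma}[\omega(e,z)=\omega]=K^{|\sigma|-|\omega|}\big(1+O(K^{-1/8})\big),$$

where $|\sigma|$ counts the nonzero entries of $\sigma$. It follows that

$$\mathbb E_{e\sim\rho_\sigma}\Phi(e,z)=K^{|\sigma|}\sum_{\omega\in\Omega}\varphi(\omega)h(\omega)\big(1+O(K^{-1/8})\big)\le0 .$$

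The inequality holds for large $K$ by Lemma 5.3, because there are only finitely many terms.

Large classes therefore contribute at most zero. The remaining classes have total weight at most $4^N\theta/\eta$, and the first bound in (5.7) completes the proof. ∎

**Proof of Proposition 3.2.** Let $R=\operatorname{rank}_+M\le n_1n_2n_3$, and write

$$M(e,z)=\sum_{r=1}^R\rho_r(e)\zeta_r(z)$$

with nonnegative factors, normalized so that $\sum_e\rho_r(e)=1$. Since $M\le1$, we have

$$\rho_r(e)\zeta_r(z)\le1,\qquad \sum_r\mathbb E_z\zeta_r(z)\le|\mathcal E|. \tag{5.9}$$

Fix one factor, omit its index, and put $\kappa=\eta K^{-J-1}=K^{-4J-5}$. For $C\subseteq\{1,2,3\}$, let $\rho_C(e)$ be the total weight of the rows that agree with $e$ in the coordinates $C$. For each row $e$, choose an inclusion-maximal set $C(e)$ satisfying

$$\rho_{C(e)}(e)\ge\kappa^{|C(e)|}.$$

Such a set exists, because the empty set qualifies. We bound $\sum_e\mathbb E_z[\Phi(e,z)\rho(e)\zeta(z)]$ in two parts.

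1. At most $\kappa^{-3}$ rows have $C(e)=\{1,2,3\}$. By (5.7) and (5.9), they contribute $O(\kappa^{-3})$.

2. Group the other rows by $C=C(e)$ and by their nodes in the coordinates $C$. There are at most $\kappa^{-|C|}$ groups for a given $C$. By maximality, each group satisfies the hypothesis of Lemma 5.5 with $P=\{1,2,3\}\setminus C$ and $\theta=\kappa^{|C|+1}$. The values $\theta$ of all groups sum to at most $7\kappa$. Therefore the groups, each taken over the columns not discarded for it, contribute at most
$$O(K^J\kappa/\eta)\,\mathbb E_z\zeta=O(K^{-1})\,\mathbb E_z\zeta .$$
By (5.7) and (5.9), the discarded columns of a group $\mathcal G$ contribute $O(K^{J-T/8}|\mathcal G|)$. These contributions sum to $O(K^{J-T/8}|\mathcal E|)$.

Summing over the factors and using (5.7) and (5.9), we obtain

$$c_0|\mathcal E|\le O\big(R\kappa^{-3}+K^{-1}|\mathcal E|+RK^{J-T/8}|\mathcal E|\big).$$

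By (5.4), $RK^{J-T/8}\le K^{-1}$. For large $K$, it follows that $R$ is at least a positive constant times $\kappa^3|\mathcal E|=K^{-12J-15}|\mathcal E|$. Since $J\ge16$, Lemma 5.4 yields

$$R\ge K^{-13J}n_1n_2n_3. \tag{5.10}$$

It remains to choose the parameters. Given $\varepsilon$, take

$$\lambda=\lceil8(42/\varepsilon+2)\rceil,\qquad K=\lfloor n^{\varepsilon/(13J)}\rfloor .$$

For large $n$, we have $K\ge n^{\varepsilon/(14J)}$ and $NK^2\le n^\varepsilon$. Moreover, $T/8-J-1\ge42J/\varepsilon$, so $K^{T/8-J-1}\ge n^3$ and (5.4) holds. Finally, $K^{13J}\le n^\varepsilon$, and (5.10) proves the proposition. ∎

## 6. Conclusion

This paper studied the size needed to retain the strength of the path relaxation of the minimum connectivity interdiction problem. Under either of the definitions in Section 2, the worst-case size for graphs with at most $n$ nodes and $m\ge n$ edges is $n^{1-o(1)}m$. Thus no choice of auxiliary variables or rule for removing redundant constraints improves the $O(nm)$ bound of Pavlikov (2018) by a polynomial factor on all graphs. For dense graphs, the worst-case size lies between $n^{3-o(1)}$ and $O(n^3/\log n)$.

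The constants in the proof are very large, so the results do not limit the savings available on networks of practical size. We have not determined the exact subpolynomial factor. We have also not treated formulations that are stronger than the path relaxation but are required to handle only the unweighted objective, or the objectives based on the largest component and the number of components.
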